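\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{enumerate,amssymb,amsmath}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{ass}{Assumption}[section]
\numberwithin{equation}{section}

\begin{document}
\title[A binomial proof of identification]{A binomial proof of identification in a treatment effect model with random coefficients in the selection equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the main theorem of Gautier and Hoderlein (2011), which identifies the joint distribution of each potential outcome and the first-stage random coefficients. When the instruments attached to the random slopes have limited variation, existing proofs use analytic continuation or the determinacy of a moment problem. We replace this step by the binomial theorem and one application of dominated convergence. The proof needs no density and no moment of the intercept, and it gives an explicit formula. Two parts of the printed theorem are false: the variant without the large support condition, and a boundary case in which an atom of the population is never treated. We give counterexamples to both, prove the rest, and obtain a corrected variant from the same binomial identity.
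\end{abstract}

\maketitle

\section{Introduction}
An instrument can draw some individuals into a treatment and push others out of it, contrary to the monotonicity assumption of Imbens and Angrist (1994). Gautier and Hoderlein (2011) (GH henceforth) allow for this through a selection equation with random coefficients. Their Theorem 3.1 states that each potential outcome has an identified joint distribution with these coefficients. Their results on average, quantile and distributional effects rest on it.

The proof in GH has three steps. One instrument traces out the joint distribution of a potential outcome and a linear index, in the spirit of Lewbel (2007). The characteristic function of this pair is then extrapolated from the observed values of the other instruments to all values. Finally, the argument of Cram\'er and Wold (1936) gives the distribution of the coefficients. The analytic difficulty lies in the second step, for which GH use entire functions of several complex variables. Related results rely on moment determinacy or quasi-analytic classes, see B\'elisle, Mass\'e and Ransford (1997) and Cuesta-Albertos, Fraiman and Ransford (2007) for projections of measures, and Masten (2018) and Gaillac and Gautier (2021) for random coefficients. The last paper is the closest. Like GH, it can leave the intercept unrestricted, and its tools allow heavier tails for the slopes.

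In this paper, the second step is reduced to the following facts. For $b\in\RR$ and $\lambda\ge0$,
\begin{equation}\label{eq:key}
\lim_{n\to\infty}\left(1-\lambda+\lambda e^{ib/n}\right)^n=e^{i\lambda b},
\qquad
\left|1-\lambda+\lambda e^{ib/n}\right|^n\le e^{\lambda|b|}\ .
\end{equation}
The limit holds because $n\lambda(e^{ib/n}-1)\to i\lambda b$, and the bound because $|e^{ib/n}-1|\le|b|/n$. Once expanded, the power contains only frequencies in $[0,1]$, while its limit has the arbitrarily large frequency $\lambda$. The expansion is a Bernstein polynomial evaluated outside $[0,1]$. Convergence of such polynomials for entire functions is due to Kantorovich (1931), see Lorentz (1953), and Kendall (1954) uses the product form for semigroups. We borrow the idea but need none of these results. We know of no earlier use of it for this identification problem. The first and third steps follow GH, and we claim no simplification of them.

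We do not prove the theorem exactly as printed, because it is false. Its variant for a threshold instrument with small support fails even when the coefficients are bounded and have a density. Its large support version holds for the untreated outcome. For the treated outcome, it holds once an unselected sample exists. GH state this as a consequence of large support, which is correct unless the index has an atom at the largest value of the instrument.

\section{The Theoretical Setup}
We write $F_A$ for the CDF of a random vector $A$, $F_{A|X}$ for its conditional CDF, $\perp$ for independence, $\indic$ for an indicator, and a.e. for almost every. References to GH use the numbering of the 2015 revision.

\subsection{The model}
The outcome and selection equations are
\begin{equation}\label{eq:model}
Y=Y_0+(Y_1-Y_0)D,\qquad D=\indic\{W_Z<T\},\qquad\text{where } W_z:=V+G^\top z\ .
\end{equation}
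One observes $Y$, $D$, instruments $(T,Z)\in\RR\times\RR^k$, and covariates $X$. The potential outcomes $Y_0,Y_1$, the intercept $V$ and the slopes $G$ are latent.

This is equation (2.3) of GH, with
$(V,G,T,Z)=(-\overline{\Theta},\overline{\Gamma}_{2-L},\overline{Z}_1,\overline{Z}_{2-L})$ and $k=L-1$. There, $T$ and $Z$ are transformations of raw instruments. Recovering the transformations is a separate preliminary step, and Theorem 3.1 of GH takes them as given. So do we.

\subsection{Main Identifying Assumptions}
Let $S(z,x)$ be the support of $T$ given $(Z,X)=(z,x)$, and $\cZ(x)$ the support of $Z$ given $X=x$. Conditions involving $x$ or $(z,x)$ are required only for a.e. value. We keep the labels that GH give to the following conditions.
\begin{ass}\label{ass:main}\leavevmode
\begin{enumerate}
\item[(A2)] $(T,Z)\perp(Y_d,V,G)\ |X$ for $d=0,1$;
\item[(A4)] $\PP(W_z\in S(z,x)|X=x)=1$.
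\end{enumerate}
\end{ass}
GH state the large support condition (A4) given the raw instruments. Mixing over the raw values that lead to the same $z$ yields the form above. Their conditions (A1), integrability of the outcomes, and (A3), $0<\PP(D=1|X)<1$, will not be needed.

The next two assumptions are alternatives. They are Assumptions 2.4 and 2.5 of GH.
\begin{ass}\label{ass:full}
$\cZ(x)=\RR^k$.
\end{ass}
\begin{ass}\label{ass:local}
$\cZ(x)$ has an interior point, and $\EE[e^{R\|G\|}|X=x]<\infty$ for all $R\ge0$.
\end{ass}

The existence of an unselected sample of treated individuals means that
\begin{enumerate}
\item[(A5)] given $X=x$, the essential supremum of $\PP(D=1|T,Z,X)$ is 1.
\end{enumerate}
Assumption \ref{ass:main} implies (A5) whenever $W_z$ has no atom at $\sup S(z,x)$, because then $\PP(W_z<r|X=x)\to1$ as $r\uparrow\sup S(z,x)$. Thus (A5) is automatic if $W_z$ is continuously distributed or $S(z,x)$ is unbounded above.

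GH also propose to replace (A4) by
\begin{enumerate}
\item[(A4')] the transformations of the instruments are known, $S(z,x)$ has an interior point, and $\EE[e^{R|V|}|X=x]<\infty$ for all $R\ge0$.
\end{enumerate}

By (A2), the functions
\begin{align*}
q_1(y,r,z|x)&:=\PP(Y_1\le y,\ W_z<r|X=x),\\
q_0(y,r,z|x)&:=\PP(Y_0\le y,\ W_z\ge r|X=x)
\end{align*}
are versions of $\PP(Y\le y,D=d|T=r,Z=z,X=x)$ for $d=1,0$. As in GH, they are treated as known on the support of the instruments. Precisely, the data consist of $F_{T,Z,X}$ and, for a.e. $(z,x)$, the values of $q_0$ and $q_1$ at all $y\in\RR$ and $r\in S(z,x)$. A quantity is identified if any two structures that satisfy the assumptions and generate the same data give it the same value. Appendix 1 treats the case where only a.e. $r$ is available.

\section{Potential Outcomes and First-stage Unobservables}
\subsection{Identification Under Large Support}
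Define
$$\psi_d(t,s,z|x):=\EE\left[\left.e^{i(tY_d+sW_z)}\right|X=x\right]\ .$$
The following result is the large support version of Theorem 3.1 of GH, together with an extrapolation formula.

\begin{theorem}\label{thm:main}
Maintain Assumption \ref{ass:main} and one of Assumptions \ref{ass:full} and \ref{ass:local}. Then $F_{Y_0,V,G,X}$ is identified. The CDF $F_{Y_1,V,G,X}$ is identified if and only if $F_{Y_1|X}$ is, and this is the case under (A5). Moreover, under Assumption \ref{ass:local}, for $a,h\in\RR^k$ and $\lambda>1$,
\begin{equation}\label{eq:formula}
\psi_d(t,s,a+\lambda h|x)=\lim_{n\to\infty}\sum_{j=0}^n\binom{n}{j}\lambda^j(1-\lambda)^{n-j}\,\psi_d(t,s,a+jh/n|x)\ .
\end{equation}
\end{theorem}

The right-hand side of \eqref{eq:formula} uses only values of the instruments on the segment $[a,a+h]$, which can be as short as one likes. The left-hand side reaches any point further along the same line.

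Formula \eqref{eq:formula} is obtained by taking expectations in \eqref{eq:key}. It replaces both the construction of a holomorphic extension of $\psi_d$ to $\mathbb{C}^k$ and the identity theorem. Unlike real variable versions of that argument, it requires no differentiation under the expectation, no Taylor series, and no recovery of moments. It also shows why $V$ needs no moment: moving $z$ changes $W_z$ only through $G$, so only $G$ enters the bound in \eqref{eq:key}.

\subsection{Failure of Identification}
The parts of the statement of GH that Theorem \ref{thm:main} leaves out cannot be proved.

\begin{theorem}\label{thm:false}
Impose (A1)--(A3) and both Assumptions \ref{ass:full} and \ref{ass:local}. The distribution $F_{Y_1}$ can fail to be identified, with every real number a possible value of $\EE[Y_1-Y_0]$,
\begin{enumerate}[(i)]
\item under (A4'), even if $(V,G)$ is uniform on a rectangle;
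\item under (A4), if (A5) does not hold.
\end{enumerate}
\end{theorem}

Under (A4'), the data give the CDF of $W_z$ on an interval. The proof in GH passes from there to values of a characteristic function, but these depend on the whole distribution. Exponential moments of $V$ help to extrapolate a characteristic function, not a CDF.

\subsection{Identification Without Large Support}
The variant becomes true when the exponential weight is moved to the Fourier side:
\begin{enumerate}
\item[(A4'')] $S(z,x)$ has an interior point, and $\int_{\RR}e^{R|s|}|\psi_d(t,s,z|x)|ds<\infty$ for all $R\ge0$, $t\in\RR$ and $d=0,1$.
\end{enumerate}
The integral is finite if $V=V_0+\sigma\epsilon$, where $\sigma>0$ may be unknown and $\epsilon$ is standard normal and independent of $(Y_0,Y_1,V_0,G,X)$. Indeed, $|\psi_d|\le e^{-\sigma^2s^2/2}$ in that case.

\begin{theorem}\label{thm:repair}
Maintain (A2), (A4''), and one of Assumptions \ref{ass:full} and \ref{ass:local}. Then $F_{Y_d,V,G,X}$ is identified for $d=0,1$.
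\end{theorem}

Trading support for smoothness is not new. Gautier (2020) does so in selection models using quasi-analytic classes. Under (A4''), \eqref{eq:key} is again enough.

\section*{Appendix 1: Modifications When Conditional Probabilities are Known Almost Everywhere}
The distribution of $(Y,D,T,Z,X)$ determines $q_d$ directly only for a.e. $r$. This can matter. Let $G=1$, $V\in\{0,1\}$, and let $T-Z$ be uniform on $[-1,0]\cup[1,2]$ and independent of $Z$. Then $D=\indic\{T>Z\}$ almost surely, whatever $\PP(V=1)$ is.

The two notions of data are equivalent under the following condition: every atom of $W_z$ given $X=x$ is either an atom of $T$ given $(Z,X)=(z,x)$ or a limit of smaller points of $S(z,x)$. It holds if $S(z,x)=\RR$. It also holds if $W_z$ has no atom, hence under (A4'').

To see the equivalence, take two structures that satisfy (A2) and this condition and have the same distribution of observables. For a.e. $(z,x)$ and every rational $y$, the difference $\delta(r)$ of their functions $q_d(y,r,z|x)$ vanishes on a set of full conditional probability. This set is dense in $S(z,x)$ and contains the atoms of $T$. Since $\delta$ is left continuous, it also vanishes at limits of smaller points of $S(z,x)$. Any other point of $S(z,x)$ is an atom of $W_z$ in neither structure, so $\delta$ is continuous there and vanishes by density. Right continuity in $y$ extends the conclusion to all $y$.

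\section*{Appendix 2: Proofs}
Beyond basic measure theory, the proof of Theorem \ref{thm:main} uses one fact: a probability measure on $\RR^m$ is determined by its characteristic function (Billingsley (1995), Section 29).\vspace{0.3cm}

\noindent{\bf Proof of Theorem \ref{thm:main}.} We condition on $X=x$ and drop $x$ from the notation.

\emph{Step 1: the observed indices.} For a.e. $z$, we determine $q_d(y,r,z)$ at every real $r$. If $r\le\sup S(z)$, let $r^+$ be the smallest point of the closed set $S(z)\cap[r,\infty)$. By (A4), $\PP(r\le W_z<r^+)=0$, so $q_d(y,r,z)$ equals the known value $q_d(y,r^+,z)$. If $r>\sup S(z)$, then (A4) gives $q_0(y,r,z)=0$ and $q_1(y,r,z)=F_{Y_1}(y)$. Hence the distribution of $(Y_0,W_z)$ is identified, and so is that of $(Y_1,W_z)$ if $F_{Y_1}$ is. This last condition is clearly necessary for the conclusion. It holds under (A5), because
$$0\le F_{Y_1}(y)-q_1(y,r,z)\le1-\PP(W_z<r)$$
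then shows that $F_{Y_1}(y)$ is the essential supremum of $q_1(y,T,Z)$.

\emph{Step 2: all indices.} Fix $d,t,s$ and write $\psi(z):=\psi_d(t,s,z)$. By Step 1, $\psi$ is identified for a.e. $z$, hence on $\cZ$ by continuity. Under Assumption \ref{ass:full}, this is all of $\RR^k$. Under Assumption \ref{ass:local}, set $A:=e^{i(tY_d+sW_a)}$ and $B:=sG^\top h$, so that $\psi(a+uh)=\EE[Ae^{iuB}]$ for real $u$. The binomial theorem gives
\begin{equation}\label{eq:binom}
\sum_{j=0}^n\binom{n}{j}\lambda^j(1-\lambda)^{n-j}\psi(a+jh/n)
=\EE\left[A\left(1-\lambda+\lambda e^{iB/n}\right)^n\right]\ .
\end{equation}
By \eqref{eq:key}, the integrand tends to $Ae^{i\lambda B}$ and is bounded in modulus by $|A|e^{\lambda|B|}$, which is integrable. So \eqref{eq:binom} tends to $\psi(a+\lambda h)$, which proves \eqref{eq:formula}. Now take $a$ interior to $\cZ$. Given $z\in\RR^k$, let $h:=(z-a)/\lambda$, with $\lambda>1$ so large that $[a,a+h]\subseteq\cZ$. Then \eqref{eq:formula} identifies $\psi(z)$.

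\emph{Step 3: the coefficients.} At $(t,s,w)$ with $s\ne0$, the characteristic function of $(Y_d,V,G)$ equals $\psi_d(t,s,w/s)$. It is therefore identified there, and at $s=0$ by continuity. This identifies $F_{Y_d,V,G|X}$, and $F_X$ is known.\hfill$\square$\vspace{0.3cm}

\noindent{\bf Proof of Theorem \ref{thm:false}.} In both examples, $k=1$, $X$ is constant, the variables $V,G,Z,U$ are independent, and $Z$ is standard normal.

(i) Let $V$, $G$ and $U$ be uniform on $[-2,2]$, $[0,2]$ and $[-1,1]$, and let $T:=U-2|Z|$. Then $S(z)=[-1-2|z|,1-2|z|]$ and (A4') holds. On the event $N:=\{V>1\}$, we have $W_z\ge V-2|z|>\max S(z)$ for every $z$. On the event $\{V<-1,\ U>0,\ |Z|<1/4\}$, we have $W_Z-T\le V+4|Z|-U<0$, so $\PP(D=1)>0$.

(ii) Let $V$ be uniform on $\{0,1\}$, $G=1$, $U$ be uniform on $[0,1]$, and $T:=Z+U$. Then $S(z)=[z,z+1]$ and (A4) holds. On the event $N:=\{V=1\}$, we have $W_z=\max S(z)$ for every $z$. Here $\PP(D=1)=1/2$.

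In both cases, $\PP(N)>0$ and the individuals in $N$ are untreated at every value of the instruments in their support. Let $Y_0:=0$ and $Y_1:=c\indic_N$ for $c\in\RR$. Conditions (A1)--(A3) and Assumptions \ref{ass:full} and \ref{ass:local} hold. Since $\EE[G]=1$ and $\EE[Z]=0$, so do the sign restriction and normalizations of GH, on taking $\Gamma_1=1$, $Z_1=-T$, $g=0$ and $f_2(z)=z$ in their notation. Neither the distribution of the observables nor the values of $q_0,q_1$ for $r\in S(z)$ depend on $c$. Yet $\EE[Y_1-Y_0]=c\,\PP(N)$.\hfill$\square$\vspace{0.3cm}

\noindent{\bf Proof of Theorem \ref{thm:repair}.} We use Fourier inversion in the following form (Rudin (1962), Chapter 1). If $\nu$ is a finite complex measure on $\RR$ and $\widehat\nu(s):=\int e^{isr}d\nu(r)$ is integrable, then $\nu$ has the continuous density $p(r)=(2\pi)^{-1}\int e^{-isr}\widehat\nu(s)ds$.

Condition on $X=x$, fix $d,t,z$, and let $\nu(C):=\EE[e^{itY_d}\indic\{W_z\in C\}]$. Then $\widehat\nu(s)=\psi_d(t,s,z)$, which is integrable by (A4''). Let $I\subseteq S(z)$ be a nonempty open interval. For $r<r'$ in $I$, $q_d$ gives $\PP(Y_d\le y,\ r\le W_z<r')$ for all $y$, hence $\nu([r,r'))$. So $p$ is identified on $I$. For $a\in I$ and real $u,h$,
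$$p(a+uh)=\int_{\RR}A(s)e^{iuB(s)}ds,\qquad A(s):=\frac{e^{-isa}\,\widehat\nu(s)}{2\pi},\quad B(s):=-sh\ ,$$
and $|A|e^{\lambda|B|}$ is integrable by (A4''). The computation \eqref{eq:binom}, with the integral in place of the expectation, therefore identifies $p$ on $\RR$. Hence $\psi_d(t,s,z)$ is identified for a.e. $z$ and all $t,s$. Steps 2 and 3 above complete the proof.\hfill$\square$

\end{document}
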